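\documentclass[aps,pra,twocolumn,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\LL}{\perp}
\newcommand{\scr}[1]{\mathcal{#1}}

\begin{document}

\title{Why are the causal structures \#15, \#16 and \#20 interesting?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A causal graph with unobserved nodes is called `interesting' if its classical models obey constraints beyond the conditional independencies among its observed variables. Pienaar showed that three six-node graphs left open by Henson, Lal and Pusey are interesting, by means of a fine-grained entropic inequality. Other proofs have since been obtained from the inflation technique, from a computer search, and from Bell's theorem. Here we give a shorter proof that needs none of these tools. Summing over one latent variable leaves two identities between conditional entropies, and these give a stronger form of Pienaar's inequality in four steps. One distribution on four bits violates it for all three graphs. The argument also repairs a step in the original derivation, and it extends to quantum sources.
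\end{abstract}

\maketitle

\section{Introduction}

A hypothesis about cause and effect can be drawn as a graph, and the graph predicts that certain observed variables are conditionally independent. When some of the causes are hidden, a classical model may predict more than this. The best known examples of such extra predictions are the Bell inequalities. Henson, Lal and Pusey (HLP) \cite{HLP} call a graph \textit{interesting} when extra predictions exist, since only then can an experiment with that structure separate classical physics from other theories.

HLP classified the graphs of up to six nodes, apart from three that they numbered \#15, \#16 and \#20. The main result of Pienaar \cite{PIE} is that these three are interesting, because their classical models obey an entropic inequality which the observed independencies do not enforce. The inequality is \textit{fine-grained}: it compares entropies taken at different values of a parentless observed variable. Its derivation combines five elementary inequalities with four independence relations, and two distributions are used to violate it, one of them with a ternary variable.

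Several other proofs of interestingness are now available. Wolfe, Spekkens and Fritz \cite{WSF} use the inflation technique, in which one builds a larger graph containing copies of the nodes and shows that certain of its marginals are inconsistent. Khanna, Ansanelli, Pusey and Wolfe \cite{KAPW} run Fraser's algorithm \cite{FRASER} to find supports that no classical model can produce. Most recently, Khanna, Pusey and Colbeck \cite{KPC} embedded a Bell test in graphs \#16 and \#20. Their argument rests on the CHSH inequality and a quantum strategy that violates it, and it yields a quantum-classical gap, a further result that we do not reprove. On the entropic side, Weilenmann and Colbeck \cite{WC,WEIL} developed fine-graining systematically and analysed one of the three graphs by computing an entropy cone.

In this paper we prove both parts of Pienaar's result, the inequality and the interestingness, directly from the definition of a classical model. There is no auxiliary graph, no computation and no appeal to Bell's theorem. The inequality comes from the single chain \eqref{chain} below. A reader who wants only to see why the violating distribution has no classical model can do without entropies altogether, as in Remark 1.

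Two ingredients are borrowed. The first is Fritz's observation \cite{FRITZ} that perfect correlation between two nodes forces their common value to come from their shared source. This idea also drives Ref.~\cite{KPC}, and Refs.~\cite{FRITZ,CHAVES} use it in entropic form. The second is the violating distribution, a variant of Pienaar's which, to our knowledge, was first used in Ref.~\cite{WSF} to treat the three graphs together. Our contribution is the short argument that connects them.

Sec.~\ref{Sec:defs} describes the graphs and the problem. Sec.~\ref{Sec:main} states and proves the theorem, and Sec.~\ref{Sec:end} concludes. An Appendix, which the main proof does not use, treats quantum sources.

\section{Definitions and statement of the problem \label{Sec:defs}}

Capital letters denote random variables with finitely many values, or sets of such variables, and juxtaposition denotes union. We write $(X \LL Y|Z)$ for the conditional independence (CI) of $X$ and $Y$ given $Z$. For an entropy $H$ we put
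\begin{align*}
H(X|Z)&:=H(XZ)-H(Z)\, ,\\
I(X:Y|Z)&:=H(X|Z)-H(X|YZ)\, .
\end{align*}
The quantity $I(X:Y|Z)$ is symmetric in $X$ and $Y$, and vanishes when $(X \LL Y|Z)$ holds. The only inequalities we need are the elementary (polymatroidal) ones,
\begin{equation}\label{elem}
0\le H(X|YZ)\le H(X|Z)\, .
\end{equation}
Numerical values refer to the Shannon entropy in bits.\\

\textbf{Definition 1: d-separation.} A path in a directed acyclic graph, traversed without regard to the direction of its arrows, is \textit{open} given a set $Z$ if every collider $\rightarrow m\leftarrow$ on it lies in $Z$ or has a descendant in $Z$, and none of its other interior nodes lies in $Z$. For disjoint sets $X,Y,Z$ with $X,Y$ non-empty, the graph \textit{implies} $(X \LL Y|Z)$ if no path from $X$ to $Y$ is open given $Z$ \cite{PEARL}.\\

\textbf{Definition 2: interesting graphs.} Let $\scr{I}$ be the set of distributions of the observed variables that satisfy every CI relation the graph implies among those variables. Let $\scr{C}\subseteq\scr{I}$ be the set of observed marginals of \textit{classical models}, that is, of distributions of all the variables that satisfy every CI relation the graph implies. The graph is \textit{interesting} if $\scr{C}\neq\scr{I}$.\\

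\textbf{Definition 3: the three graphs.} Each graph has observed nodes $A,D,E,F$ and latent nodes $B,C$, and contains the path
\begin{equation}\label{path}
A\rightarrow E\leftarrow C\rightarrow D\leftarrow B\rightarrow F\, .
\end{equation}
The remaining arrows are:
\begin{center}
\begin{tabular}{ll}
\#15:\quad & $A\rightarrow F$\,;\\
\#16:\quad & $A\rightarrow F$ and $E\rightarrow F$\,;\\
\#20:\quad & $E\rightarrow F$\,.
\end{tabular}
\end{center}

By the chain rule for probabilities, applied in alphabetical order, a classical model of any of these graphs has the form $P(a)P_a(b,c,d,e,f)$, where
\begin{equation}\label{model}
P_a=P(b)\,P(c)\,P(d|b,c)\,P(e|a,c)\,P(f|a,b,e)\, .
\end{equation}
In \#15 the last factor does not depend on $e$, and in \#20 it does not depend on $a$. The distribution $P_a$ is the one obtained by setting $A$ to $a$, and it equals the conditional distribution given $A=a$ whenever $P(a)>0$. We write $H_a$ and $I_a$ for entropies and mutual informations evaluated in $P_a$. (In Ref.~\cite{PIE} these carry the label $\hat{A}_a$.)

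The problem is to find a constraint that follows from \eqref{model} and fails somewhere in $\scr{I}$.

\section{A fine-grained inequality for all three graphs \label{Sec:main}}

\textbf{Theorem 1: The graphs \#15, \#16 and \#20 are interesting.}\\
For each of the three graphs the following hold.\\
(i) Every classical model satisfies
\begin{equation}\label{new}
I_a(D:F|E)\le H_{a'}(D|E)
\end{equation}
for all values $a,a'$ of $A$. It also satisfies Pienaar's inequality, in which $0,1$ are any two values of $A$:
\begin{multline}\label{old}
I_0(E:D)-I_0(F:D)\\
+I_1(F:D)-I_1(E:D)\le H(D)\, .
\end{multline}
(ii) There is a distribution on four bits, the same for all three graphs, that lies in $\scr{I}$ and violates both \eqref{new} and \eqref{old}. Hence $\scr{C}\subsetneq\scr{I}$.

\subsection{Derivation of the inequalities \label{deriv}}

Summing \eqref{model} over $b$ and $f$, or over $b$ and $d$, gives
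\begin{align}
P_a(c,d,e)&=P(c,d)\,P(e|a,c)\, ,\label{margD}\\
P_a(c,e,f)&=P_a(c,e)\,\sum_b P(b)P(f|a,b,e)\, .\label{margF}
\end{align}
In \eqref{margD} the distribution of $D$ given $CE$ depends on neither $a$ nor $e$. In \eqref{margF} the distribution of $F$ given $CE$ does not depend on $c$. Thus, for every $a$,
\begin{align}
H_a(D|CE)&=H(D|C)\, ,\label{idD}\\
H_a(F|CE)&=H_a(F|E)\, .\label{idF}
\end{align}
Inequality \eqref{new} now follows in four steps:
\begin{equation}\label{chain}
\begin{split}
I_a(D:F|E)&\le I_a(D:F|CE)\le H_a(D|CE)\\
&=H_{a'}(D|CE)\le H_{a'}(D|E)\, .
\end{split}
\end{equation}
The first step is \eqref{idF} combined with $H_a(F|DE)\ge H_a(F|CDE)$. The equality is \eqref{idD}, and the other two steps are instances of \eqref{elem}.

To obtain \eqref{old}, use $I_1(F:D)\le I_1(EF:D)$ and then \eqref{new}:
\begin{align*}
I_1(F:D)-I_1(E:D)&\le I_1(D:F|E)\le H_0(D|E)\\
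&=H(D)-I_0(E:D)\, .
\end{align*}
The last equality holds because, by \eqref{margD}, the distribution of $D$ does not depend on $a$. Since $I_0(F:D)\ge0$, this proves \eqref{old}. $\Box$\\

Only \eqref{elem}, two CI relations, and the fact that $P_a(c,d)$ is the same for all $a$ were used. Part (i) therefore holds for any polymatroidal entropy function, which is the generality claimed in Ref.~\cite{PIE}.

\subsection{Violation of the inequalities \label{viol}}

Let $\tilde P$ be the distribution in which $A,E,F$ are independent fair bits and
\begin{equation}\label{witness}
D=\begin{cases}E&\text{if }A=0\, ,\\ F&\text{if }A=1\, .\end{cases}
\end{equation}
Then $I_1(D:F|E)=1$ and $H_0(D|E)=0$, which violates \eqref{new}. Inequality \eqref{old} reads $1-0+1-0\le1$, so it is violated too.

It remains to see that $\tilde P\in\scr{I}$. Every CI relation among $A,E,F$ holds because these bits are independent, and $(D\LL A)$ holds because $D$ is fair for either value of $A$. For completeness, we check that the graphs imply no other observed relation $(X\LL Y|Z)$ involving $D$. Each graph contains the path \eqref{path} and also a directed path $\pi$ from $A$ to $F$, which is $A\rightarrow F$ or $A\rightarrow E\rightarrow F$.

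\textit{Case $D\in Z$}: No two of $A,E,F$ are separated. The nodes $A,E$ are adjacent, and $E,F$ are joined by an open segment of \eqref{path}. The nodes $A,F$ are joined by the open path \eqref{path} if $E\in Z$, and by the open path $\pi$ otherwise.

\textit{Case $D\in X$} (the case $D\in Y$ is symmetric): Since $D$ shares a latent parent with $E$ and another with $F$, we must have $Y=A$. If $E\in Z$, then $A\rightarrow E\leftarrow C\rightarrow D$ is open. If $Z=F$, then $\pi$ followed by $F\leftarrow B\rightarrow D$ is open. So $Z$ is empty, and $X=D$ because $E$ and $F$ descend from $A$.

This completes the proof of Theorem 1. $\Box$

\subsection{Discussion \label{discus}}

\textit{Remark 1:} For the distribution $\tilde P$, the chain \eqref{chain} amounts to the following argument, which uses no entropies. Suppose that $\tilde P$ has a classical model. At $A=0$ the bits $D$ and $E$ are equal, yet by \eqref{margD} they are independent given $C$. So $D$ is a function of $C$, and it is the same function at $A=1$. By \eqref{margF}, $F$ is then independent of $D$ given $E$. This is false at $A=1$, where $F=D$ is a fair bit independent of $E$.\\

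\textit{Remark 2:} The derivation of \eqref{old} in Ref.~\cite{PIE} invokes $(D\LL F|BA)$ for all three graphs. That relation is implied by \#15, but it can fail when the arrow $E\rightarrow F$ is present: take $C$ to be a fair bit and $D=E=F=C$. Our proof avoids the relation by keeping $E$ in the conditioning set throughout \eqref{chain}. It shows that \eqref{old} is nevertheless correct for \#16 and \#20.\\

\textit{Remark 3:} Inequality \eqref{new} is strictly stronger than \eqref{old}. Let $A,D$ be independent fair bits, $F=D$ and $E=(1-A)D$. The left side of \eqref{old} is $1$, or $-1$ if the two values of $A$ are exchanged, so \eqref{old} holds either way. But $I_1(D:F|E)=1$ and $H_0(D|E)=0$. For graph \#15, we expect \eqref{new} to be implicit in entropy cone computations such as those of Refs.~\cite{WC,WEIL}, and we claim only the derivation.\\

\textit{Remark 4:} The violation does not depend on the zeros of $\tilde P$. If $D$ in \eqref{witness} is flipped independently with probability $\epsilon$, the distribution stays in $\scr{I}$. Inequality \eqref{new} becomes $1-h(\epsilon)\le h(\epsilon)$, where $h$ is the binary entropy, and this still fails at $\epsilon=0.1$.

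\section{Conclusions \label{Sec:end}}

The three graphs are interesting for one common reason. The quantity $H(D|C)$ measures how much of $D$ the source $C$ leaves undetermined. It cannot be observed, but it does not depend on the setting $A$. The data at any one setting bound it from above, by $H_{a'}(D|E)$, and the data at any other bound it from below, by $I_a(D:F|E)$. The observed independencies do not require these two bounds to be consistent.

It would be useful to know how many larger graphs can be settled in the same way, by trapping a single latent conditional entropy between two observable quantities. The three unresolved graphs with four observed nodes in Ref.~\cite{KAPW} are natural test cases.

\appendix*
\section{Quantum sources}

Here we show that \eqref{new} and \eqref{old} remain valid when $B$ and $C$ are independent finite-dimensional quantum sources. Consequently $\tilde P$ has no quantum model either, and neither inequality can detect the quantum-classical gap found in Ref.~\cite{KPC}.

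In a quantum model, $C$ sends a system $S$ to the node $E$, and $B$ sends a system $T$ to the node $F$. The outcome $D$ comes from a joint measurement on the remaining outputs of the two sources. The outcome $E$ comes from a measurement on $S$ chosen according to $a$, and $F$ comes from a measurement on $T$ chosen according to $(a,e)$.

Let $H$ now be the von Neumann entropy. We use three standard facts \cite{WILDE}. Mutual information is non-negative. Applying a channel to $Y$ cannot increase $I(X:Y)$, or equivalently decrease $H(X|Y)$ (data processing). Finally, $H(X|Y)\ge0$ when $X$ is classical.

The measurements act on different systems, so we may perform the one for $D$ first. This leaves a state of $DST$ that does not depend on $a$, in which $D$ is classical and $I(S:T)=0$. The other two measurements are channels $S\rightarrow E$ and $ET\rightarrow EF$, both depending on $a$. Then
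\begin{align*}
I_a(D:F|E)&\le I_a(D:T|E)\le I_a(DE:T)\\
&\le I(DS:T)=I(D:T|S)\\
&\le H(D|S)\le H_{a'}(D|E)\, .
\end{align*}
The first step is data processing for $ET\rightarrow EF$, with $I_a(D:E)$ subtracted from both sides. The second adds $I_a(E:T)\ge0$. The third and sixth are data processing for $S\rightarrow E$, at the settings $a$ and $a'$ respectively. The fourth uses $I(S:T)=0$, and the fifth uses $H(D|ST)\ge0$. This proves \eqref{new}. Since the distribution of $D$ does not depend on $a$, inequality \eqref{old} follows exactly as in Sec.~\ref{deriv}. $\Box$

\end{document}
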